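# Graph Partitioning on Trees: Projections, Facets, and a Threshold at Cluster Size Five

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the polytope of the partitions of a tree into connected clusters of at most $r$ vertices, in the space of the edges. Dynamic programming gives this polytope a compact extended formulation, whose projection has been used as a source of cutting planes for graph partitioning. We ask how complicated this projection can be when all vertex weights equal one and $r$ is a constant, and we find a sharp threshold. For $r\le4$, we give a complete linear description and a separation algorithm that uses a linear number of arithmetic operations. The facet coefficients are at most 3 when $r=3$. When $r=4$, they can be exponentially large but have no prime factor greater than 5. For every fixed $r\ge5$, every vector of positive integers occurs, up to scaling, among the coefficients of a facet for some tree of maximum degree five. Finally, testing membership in the polytope is in NC for $r\le4$ and is P-complete for every fixed $r\ge5$.

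**Keywords:** graph partitioning, polyhedral combinatorics, extended formulations, dynamic programming, P-completeness.

## 1 Introduction and Motivation

In size-constrained graph partitioning, one deletes a cheapest set of edges from a graph so that no remaining connected component, or *cluster*, has weight above a bound $r$. Exact methods for this problem depend on good valid inequalities. Many of these are supported on trees, because a cluster is too heavy exactly when it contains a tree that is too heavy.

Papazaharias and Walteros [14] proposed using all valid inequalities of this kind. They turned a dynamic program for trees into an extended formulation, TDP, and drew cuts for general graphs from its projection onto the edge variables. They call these cuts *DP tree inequalities*. They determine the projections of their flow and path models explicitly, but remark that the projection of TDP seems harder to describe. Each of its cuts is therefore generated by solving a linear program.

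For arbitrary weights the difficulty has a plain cause: the polytope of a weighted star is a general knapsack polytope. We ask whether any difficulty remains once that cause is removed. If all weights equal one and $r$ is a constant, then optimization takes linear time and TDP has linear size. Can its projection be written down in this case, and is separating over it any easier than general linear programming?

### 1.1 Related Work

Formally, let $T=(V,E)$ be a tree and let $y_e$ indicate whether edge $e$ is cut. The object of this paper is
$$\mathscr P(T,r)=\operatorname{conv}\{\mathbf y\in\{0,1\}^E \mid \text{each component of }(V,\{e: y_e=0\})\text{ has at most } r \text{ vertices}\}.$$
Lukes [11] showed how to optimize over this polytope by dynamic programming. Extended formulations follow from the subtree packing results of Bárány, Edmonds, and Wolsey [2] and from the general theory of Martin, Rardin, and Campbell [12]. TDP has size $O(r^2|V|)$.

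The closest earlier work is that of Aghezzaf, Magnanti, and Wolsey [1], who specify the convex hull for packings of rooted subtrees with at most four vertices. Their description pastes together one polytope for each root, so for our purposes it is an extended formulation. In the edge space, Ferreira et al. [7] introduced the tree cover and knapsack tree inequalities, and Sørensen [16, 17] found tree-based facets of the partition polytope of the complete graph. To our knowledge, no complete description of $\mathscr P(T,r)$ in the edge space was known for general trees and any $r\ge3$.

Universality theorems are known for traveling salesman polytopes [4], three-way transportation polytopes [6], and local marginal polytopes [15]. Those constructions use underlying structures of unbounded width, whereas ours uses a path with short legs.

Our hardness proof borrows two ideas. The first is to relax a reflection to a pair of linear inequalities and control the relaxation with a quadratic form, as Ben-Tal and Nemirovski [3] do (see also [10]). The second is the P-completeness of list scheduling on two processors, due to Helmbold and Mayr [9].

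### 1.2 Our Contributions

We answer both questions for every constant $r$, assuming unit weights. Table 1 summarizes the results.

*Table 1: The polytope $\mathscr P(T,r)$ for fixed $r$. Coefficients are scaled to coprime integers.*

| $r$ | Facets | Nonzero coefficients | Membership |
|---|---|---|---|
| 2 | bipartite matching (classical) | 1 | in NC |
| 3 | described by Theorem 1 | at most 3 | in NC |
| 4 | described by Theorem 1 | of the form $2^k$, $3\cdot2^k$, or $5\cdot2^k$; can be exponential | in NC |
| $\ge5$ | universal (Theorem 3) | arbitrary | P-complete |

Thus, for $r\le4$, the linear program that generates DP tree inequalities can be replaced by one pass over the tree. For $r\ge5$, every polynomial-time decision problem, including linear programming feasibility, reduces in logarithmic space to deciding whether a point violates one of them. We also show that, for fixed $r\ge4$, relaxations with small coefficients can have Chvátal rank $\Omega(n/\log n)$ on trees with $n$ vertices.

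Section 2 fixes notation, and Section 3 treats $r\le4$. Section 4 constructs the facets for $r\ge5$, and Section 5 proves P-completeness. Section 6 concludes.

## 2 Notation and Background

Throughout, $n=|V|\ge2$ and $r\ge2$. As in [14], we write $x_e=1-y_e$, and we say that $e$ is *kept* if $x_e=1$. In the $\mathbf x$ variables, $\mathscr P(T,r)$ is full-dimensional and down-monotone. Hence every facet other than $x_e\ge0$ has the form $\mathbf a\cdot\mathbf x\le b$ with $\mathbf a\ge\mathbf 0$. For a vector $\mathbf z$ and an index set $I$, we write $z(I)=\sum_{j\in I}z_j$.

We will use one standard fact about lifting. Suppose that fixing some variables of a 0/1 polytope at 0 or 1 gives a face that is full-dimensional in the remaining variables. Then every facet inequality of that face is obtained by fixing the same variables in a facet inequality of the polytope.

NC is the class of problems solvable in polylogarithmic time with polynomially many processors. P-completeness refers to logarithmic-space reductions, so no P-complete problem is in NC unless P = NC [8].

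## 3 Clusters with at Most Four Vertices

### 3.1 Gluing Local Inequalities

We begin with a form of dynamic programming duality [12] that holds for every $r$. A *local inequality* at a vertex $v$ consists of a number $b_v$ and, for each edge $e$ at $v$, a *profile* $\varphi_{v,e}:\{0,\dots,r-1\}\to\mathbb R_+$ with $\varphi_{v,e}(0)=0$, such that
$$\sum_e\varphi_{v,e}(s_e)\le b_v\qquad\text{whenever}\qquad\sum_e s_e\le r-1 .$$
Given a local inequality at every vertex, the *glued inequality* is
$$\sum_{e\in E}a_ex_e\le\sum_{v\in V}b_v,\qquad a_{e}=\min_{1\le s\le r-1}\{\varphi_{u,e}(s)+\varphi_{v,e}(r-s)\}\quad\text{for } e=\{u,v\}.\tag{1}$$

**Proposition 1.** *Every glued inequality is valid for $\mathscr P(T,r)$. Conversely, for every $\mathbf a\ge\mathbf 0$, the inequality $\mathbf a\cdot\mathbf x\le\max_{\mathscr P(T,r)}\mathbf a\cdot\mathbf x$ is glued.*

*Proof.* Root $T$ and take a feasible partition. For a kept edge $e$ with parent $u$ and child $v$, let $s$ be the number of vertices of its cluster in the subtree of $v$. Give $e$ the size $s$ at $u$ and the size $r-s$ at $v$. Give cut edges the size 0 at both ends. The sizes at each vertex add up to at most $r-1$, so summing the local inequalities proves validity.

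For the converse, let $M_v(s)$ be the best value of $\mathbf a\cdot\mathbf x$ on the subtree of $v$ when the cluster of $v$ has at most $s$ vertices. Let $M_v=M_v(r)$. For an edge $e$ with parent $u$ and child $v$, and $1\le s\le r-1$, set
$$\varphi_{u,e}(s)=\max\{0,\,a_e+M_v(s)-M_v\},\qquad \varphi_{v,e}(r-s)=\min\{a_e,\,M_v-M_v(s)\}.$$
These two numbers are nonnegative and add up to $a_e$. Set $b_v=M_v-\sum_{v'}M_{v'}$, where $v'$ ranges over the children of $v$. The numbers $b_v$ add up to the optimal value.

It remains to check the local inequality at $v$. Let the parent edge have size $r-s$, with $s=r$ at the root. It contributes at most $M_v-M_v(s)$. The child edges have total size at most $s-1$, so they contribute at most $M_v(s)-\sum_{v'}M_{v'}$. The total is at most $b_v$. □

### 3.2 A Complete Description

For $r\le4$, only a few local inequalities are needed. A *pattern* at $v$ assigns to each edge $e$ at $v$ a tuple $\omega(v,e)$ of $r-1$ numbers. The profile $\varphi_{v,e}(s)$ is the sum of the first $s$ entries of this tuple.

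- For $r=3$, a pattern has *prices* $p\ge q\ge0$ and a distinguished edge $f$. The edge $f$ receives $(p,q)$, every other edge receives $(q,p)$, and $b_v=p+q$.
- For $r=4$, a pattern has prices $p\ge q\ge0$ and $d\ge0$, and distinguished edges $f\ne g$. The edge $f$ receives $(p,d,q)$, the edge $g$ receives $(q,d,p)$, every other edge receives $(\min\{q,d\},\max\{q,d\},p)$, and $b_v=p+q+d$.

The distinguished edges may be absent. If an edge $e$ receives $\omega$ at one end and $\omega'$ at the other, then (1) gives
$$a_e=\omega_1+\omega'_1+\begin{cases}\min\{\omega_2,\ \omega_2'\}, & r=3;\\ \min\{\omega'_2+\omega'_3,\ \ \omega_2+\omega'_2,\ \ \omega_2+\omega_3\}, & r=4.\end{cases}\tag{2}$$

**Proposition 2.** *Let $r\in\{3,4\}$. Every pattern is a local inequality. For every local inequality, there is a pattern with the same $b_v$ whose profiles are at least as large.*

*Proof.* Write $b=b_v$ and omit $v$ from the profiles.

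Let $r=4$. In a pattern, the three largest values $\varphi_e(1)$ are at most $p$, $q$, and $d$, respectively. Moreover, $\varphi_f(2)=b-q$, $\varphi_e(2)=b-p$ for $e\ne f$, and $\varphi_e(3)=b$. This verifies the size combinations $(1,1,1)$, $(2,1)$, and $(3)$, and all their subsets.

Now take any local inequality. Let $f$ and $g$ have the largest and second largest values $\varphi_e(1)$. Call these values $p$ and $q$, with $q=0$ if $g$ is absent, and let $d=b-p-q\ge0$. The same size combinations give
$$\varphi_e(3)\le b,\qquad \varphi_f(2)\le b-q,\qquad \varphi_e(2)\le b-p\ \ (e\ne f),\qquad \varphi_e(1)\le\min\{q,d\}\ \ (e\ne f,g).$$
These bounds are the profiles of the pattern.

For $r=3$, the validity of a pattern is immediate. Given a local inequality, let $f$ maximize $\varphi_e(1)$, and take $p=\max\{\varphi_f(1),b/2\}$ and $q=b-p$. Then $\varphi_e(1)\le q$ for $e\ne f$, and $\varphi_e(2)\le b$ for all $e$. □

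We call a choice of patterns, one for each vertex, *dyadic* if there are *scales* $\lambda_v\in\{2^k\mid k\in\mathbb Z\}$ such that every price at $v$ is $0$ or $\lambda_v$, and the scales of adjacent vertices differ by a factor of at most two.

**Theorem 1.** *For every tree $T$, the following statements hold.*

1. *$\mathscr P(T,3)$ is described by $\mathbf x\ge\mathbf 0$ and the inequalities glued from patterns with prices in $\{0,1\}$. Its facet coefficients, scaled to coprime integers, are at most 3.*
2. *$\mathscr P(T,4)$ is described by $\mathbf x\ge\mathbf 0$ and the inequalities glued from dyadic patterns. Its nonzero facet coefficients, scaled to coprime integers, have the form $2^k$, $3\cdot2^k$, or $5\cdot2^k$.*

*Proof.* Take a facet other than $x_e\ge0$. By Propositions 1 and 2, its inequality is dominated by one glued from patterns, which must therefore define the same facet.

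Fix the distinguished edges of these patterns. For $r=4$, also fix at each vertex one of the relations $q\le d$ or $q\ge d$ that holds there. For each edge, fix one term that attains the minimum in (2). The price vectors consistent with these choices form a pointed polyhedral cone, on which the glued inequality depends linearly on the prices.

Write our price vector as a sum of extreme vectors of this cone. Each summand yields a valid inequality that is tight on the facet, and at least one of these inequalities is nonzero. We may therefore assume that the price vector spans an extreme ray. This means that the constraints of the cone that are tight at this vector have a one-dimensional solution space.

For $r=4$, call $e$ a *sum edge* if
$$\omega_2+\omega_3=\omega'_2+\omega'_3<\omega_2+\omega'_2 .$$
For $r=3$, no edge is a sum edge. A sum edge contributes one tight equation. On any other edge, the tight constraints are equivalent to equalities between two prices. Indeed, for $r=4$, the first two terms in (2) agree exactly when $\omega'_3=\omega_2$, and the last two agree exactly when $\omega'_2=\omega_3$. Each tight constraint at a vertex says that a price is zero or that two prices are equal.

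Deleting the sum edges leaves $\kappa$ components, so there are $\kappa-1$ sum edges. Let $k_i$ be the number of distinct nonzero prices in component $i$. We have $k_i\ge1$ for all $i$. If $\kappa=1$, this holds because the price vector is nonzero. Otherwise, it holds because $\omega_2+\omega_3=\omega_2'+\omega_3'>0$ on every sum edge.

Within each component, replace all prices that share a nonzero value by a common free variable. This gives a space of dimension $\sum_ik_i$ that satisfies all tight constraints except the $\kappa-1$ equations of the sum edges. Hence $\sum_ik_i-(\kappa-1)\le1$, which forces $k_i=1$ for all $i$.

Let $\lambda_v$ be the nonzero price in the component of $v$, and normalize one of these numbers to 1. For $r=3$, all prices now lie in $\{0,1\}$, and (2) gives $a_e\le3$.

For $r=4$, the common value $\omega_2+\omega_3=\omega_2'+\omega_3'$ on a sum edge $\{u,v\}$ lies in both $\{\lambda_u,2\lambda_u\}$ and $\{\lambda_v,2\lambda_v\}$. The patterns are therefore dyadic. If $\lambda_v=\lambda_u$, then $a_e/\lambda_u\in\{0,\dots,4\}$. If $\lambda_v=2\lambda_u$, then $e$ is a sum edge, and $a_e=\omega_1+\omega_1'+2\lambda_u$ gives $a_e/\lambda_u\in\{2,\dots,5\}$. Rescaling to coprime integers preserves the stated form. □

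### 3.3 Separation

**Theorem 2.** *For $r\le4$, one can decide whether a rational point belongs to $\mathscr P(T,r)$, and find a violated valid inequality if it does not, with $O(n)$ arithmetic operations and comparisons. The membership problem is also in NC.*

*Proof.* For $r=2$, it suffices to check the bounds and the degree constraints. For $r\in\{3,4\}$, check $\mathbf x\ge\mathbf 0$ and root $T$. We maximize the violation $\sum_ea_ex_e-\sum_vb_v$ over the inequalities of Theorem 1, giving the root scale 1. For $r=3$, all scales are 1.

For $\omega\in\{0,1\}^{r-1}$, let $\Phi_v(\omega)$ be the largest contribution of the subtree of $v$ when $\lambda_v=1$ and the parent edge receives $\omega$ at $v$. At scale $\lambda$, this value becomes $\lambda\Phi_v(\omega)$.

Suppose that $\lambda_v=1$ and that the tuple received by a child edge at $v$ is given. The best contribution of that edge and the subtree below it is then a maximum over at most $3\cdot8$ choices of the child's scale and tuple. There are at most six choices of 0/1 prices at $v$. For each of them, the best distinguished edges are found in one scan of the edges at $v$, remembering which of $f$ and $g$ has already been placed. The work at $v$ is thus proportional to its degree, and backtracking recovers the inequality.

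For the last claim, label each vertex by its pattern and its scale $2^k$, where $|k|\le n$. There are polynomially many labels. The violation is a sum of terms, each depending on the label of one vertex or of two adjacent vertices. Tree contraction [13] eliminates all vertices in $O(\log n)$ parallel rounds of removing leaves and splicing out vertices of degree two. Here each such operation is a $(\max,+)$ product of matrices or vectors of polynomial size. □

### 3.4 Exponential Coefficients

The scales in Theorem 1 cannot be avoided.

**Proposition 3.** *For every $h\ge1$, there is a tree $T$ with $9h$ vertices and maximum degree at most five such that a facet of $\mathscr P(T,4)$ has two positive coefficients in the ratio $2^{h-1}$.*

*Proof.* The tree has $h$ blocks. Each block consists of a vertex $u$ with three leaves, a path $s',s,v,t,t'$, and the edge $uv$. Vertex $t_i$ of block $i$ is joined to $u_{i+1}$.

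In block $i$, measured in units of $2^i$, let $(p,q,d)$ be $(1,1,1)$ at $u$, $(0,0,2)$ at $v$, and $(2,0,0)$ at $s$ and $t$, with $f=ss'$ and $f=tt'$ respectively. All prices at leaves are zero. In the same units, (2) gives coefficient 1 to the three leaf edges at $u$, 3 to $uv$, 2 to each edge of the path, and 4 to $t_iu_{i+1}$. The block contributes 9 to the right-hand side.

Each of the following partitions of a block has value 9, where unlisted vertices are singletons:

- (i) $\{u,v,\text{two leaves of }u\},\ \{s,s'\},\ \{t,t'\}$;
- (ii) $\{u,v,t,t'\},\ \{s,s'\}$;
- (iii) $\{u\text{ and its leaves}\},\ \{s',s,v,t\}$;
- (iv) $\{u\text{ and its leaves}\},\ \{s',s,v\},\ \{t,t'\}$.

Any combination of these over the blocks is tight. Now start from (i) in every block. We remain tight if we replace $\{t_i,t_i'\}$ and the cluster of $u_{i+1}$ by either

- (v) $\{t_i,t_i',u_{i+1},v_{i+1}\}$, or
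- (vi) $\{t_i,u_{i+1},v_{i+1},\text{one leaf of }u_{i+1}\}$.

Consider any inequality that is tight at all these partitions. By (i), the three leaf edges at $u_i$ have a common coefficient $\gamma_i$. Comparing (i) with (ii), the edge $v_it_i$ has coefficient $2\gamma_i$. Comparing (iii) with (iv), so does $t_it_i'$. Comparing (v) with (vi) gives $\gamma_{i+1}=2\gamma_i$.

The glued inequality is a nonnegative combination of facet inequalities that are tight at these partitions. One of them has $\gamma_1>0$. □

## 4 Clusters with Five or More Vertices

In this section and the next, $r\ge5$ and $m=r-2\ge3$. All our constructions use a single family of trees.

For $J\ge r-1$, the tree $T_J$ has a *spine* $v_0,\dots,v_N$, where $N=J+r-1$, with edges $e_i=\{v_{i-1},v_i\}$. For each $i\in\{r-1,\dots,J\}$ and each $\ell\in\{1,m-1,m\}$, we attach to $v_i$ a *leg*. This is a path on $\ell$ new vertices, joined to $v_i$ at one end by an edge called its *joint*. The tree has maximum degree five and $O(rJ)$ vertices.

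Let $F$ be the face of $\mathscr P(T_J,r)$ on which all leg edges other than the joints are kept. It is full-dimensional in the spine and joint variables. We write $x_{i\ell}$ for the $x$ variable of the joint of leg $(i,\ell)$.

### 4.1 Window Inequalities

For $1\le j\le J$, the *window* $W_j=\{e_j,\dots,e_{j+r-1}\}$ is a path on $r+1$ vertices. Let $\sigma_j=y(W_j)-1$ be the slack of its tree cover inequality. The quantities
$$(\sigma_j),\qquad (x_{i\ell}),\qquad y_{e_1},\dots,y_{e_{r-1}}\tag{3}$$
form an affine coordinate system for $F$.

For $r-1\le i\le J$, the *range* $R_i=\{i-m,\dots,i\}$ indexes the windows in which $v_i$ is an internal vertex. A *block* is a set of consecutive indices. For $\mathbf z\in\mathbb R^J_+$, let $c_{i\ell}(\mathbf z)$ be the minimum of $z(I)$ over the blocks $I\subseteq R_i$ of length $\ell$. A block that attains this minimum is *minimal in $R_i$*. The *window inequality* of $\mathbf z$ is
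$$\sum_{j=1}^Jz_j\sigma_j\ \ge\ \sum_{i,\ell}c_{i\ell}(\mathbf z)\,x_{i\ell}.\tag{4}$$

**Proposition 4.** *Inequality (4) is valid for $F$ for every $\mathbf z\ge\mathbf 0$.*

*Proof.* Take an integer point of $F$. Every window contains a cut edge, so $\sigma_j$ counts the pairs of consecutive cut spine edges that lie in $W_j$.

Consider a cluster that contains a spine vertex and at least one leg. It has at most $r-1$ spine vertices, one of which is some $v_i$ with $r-1\le i\le J$. Hence it contains neither $v_0$ nor $v_N$, and its spine vertices $v_a,\dots,v_{b-1}$ lie between two cut edges $e_a$ and $e_b$.

These two edges lie together in the windows indexed by $I=\{b-r+1,\dots,a\}$. We have $I\subseteq R_i$ for every leg $(i,\ell)$ in the cluster. The length $r-(b-a)$ of $I$ is at least the total size of those legs. Thus $I$ contains disjoint blocks, one of length $\ell$ for each leg $(i,\ell)$ in the cluster, and so $z(I)\ge\sum c_{i\ell}(\mathbf z)$. Summing over the clusters proves (4). □

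We will need three kinds of integer points of $F$.

- For $1\le\rho\le r$, the point $\pi_\rho$ cuts all joints and the spine edges $e_k$ with $k\equiv\rho\pmod r$. It has $\boldsymbol\sigma=\mathbf 0$. Its last $r-1$ coordinates in (3) form the $\rho$-th unit vector if $\rho<r$, and they vanish if $\rho=r$.
- For a block $I=\{j,\dots,a\}$ of length at most $m$, put $b=j+r-1$. The point $\pi(I)$ cuts all joints and the spine edges $e_a,e_{a-r},\dots$ and $e_b,e_{b+r},\dots$. It has $\boldsymbol\sigma=\mathbf 1_I$, the indicator vector of $I$.
- If $I\subseteq R_i$ has length $\ell\in\{1,m-1,m\}$, then $\pi(I,i)$ is obtained from $\pi(I)$ by keeping the joint of leg $(i,\ell)$. This is feasible because the cluster of $v_i$ in $\pi(I)$ has $r-\ell$ vertices.

A *condition* on $\mathbf z$ is a requirement of the form "$z_j=0$" or "$I$ is minimal in $R_i$", where $|I|\in\{1,m-1,m\}$. For a set $\Gamma$ of conditions, let $Z(\Gamma)$ be the polyhedral cone of all $\mathbf z\ge\mathbf 0$ that satisfy them.

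**Proposition 5.** *If $Z(\Gamma)$ is the ray spanned by a vector $\mathbf z^*\ne\mathbf 0$, then the window inequality of $\mathbf z^*$ defines a facet of $F$.*

*Proof.* The inequality defines a proper face of $F$. This face contains every $\pi_\rho$, every $\pi(\{j\})$ with $z_j^*=0$, and every $\pi(I,i)$ such that $I$ is minimal in $R_i$ for $\mathbf z^*$.

Take a facet that contains this face and express its slack in the coordinates (3). The slack vanishes at all $\pi_\rho$, so it has the form $\sum z_j\sigma_j-\sum c_{i\ell}x_{i\ell}$. Evaluating it at $\pi(\{j\})$ and $\pi(I,i)$ gives $z_j\ge0$ and $z(I)\ge c_{i,|I|}$. Equality holds whenever $z_j^*=0$ or $I$ is minimal for $\mathbf z^*$, respectively.

It follows that $c_{i\ell}=c_{i\ell}(\mathbf z)$ for all $i$ and $\ell$, and that $\mathbf z\in Z(\Gamma)$. Hence $\mathbf z$ is a positive multiple of $\mathbf z^*$. □

### 4.2 Computing with Conditions

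We now read $\mathbf z$ as a word and use conditions to make it perform arithmetic. Any $m+1$ consecutive entries $t_0,\dots,t_m$ form a range. On such a range we can impose each of the following requirements.

- **(C1)** $t_0=t_m$. This says that both blocks of length $m$ are minimal.
- **(C2)** $t_0+t_1=t_{m-1}+t_m$ and $t_0\le t_{m-1}$. This says that the first and the last of the three blocks of length $m-1$ are minimal.
- **(C3)** A specified entry is a smallest entry of the range.
- **(C4)** A specified entry is zero.

A *state* is a range on which we impose (C1), together with (C3) for each of its $m-1$ inner entries. Using exponents for repetition, a state reads $A\,B^{m-1}A$ with $A\ge B\ge0$, and we denote it by $(A,B)$.

A *gadget* is a word with conditions that begins and ends with a state. It defines a relation between these two states. Gadgets are composed by letting the last state of one be the first state of the next. The class of conditions is closed under reversal, so a gadget read backwards defines the inverse relation.

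Our first gadget is the following.

- **Stretch.** Take the word $A\,B^{m-1}A\,C^{m-1}A$, in which two states share one entry. Impose (C2) on the range $B^{m-1}A\,C$. Since $m-1\ge2$, this says $2B=A+C$, and the inequality in (C2) holds automatically. The relation is $(A,B)\mapsto(A,2B-A)$, defined when $2B\ge A$.

The other three gadgets begin with the word
$$\Omega=A\,B^{m-1}\ \ A\,B^{m-2}\,0\ \ A\,B^{m-2}\,D .$$
Its first $m+1$ entries form a state. Each later $A$ or $B$ is tied by (C1) to the entry $m$ places earlier, and the zero is imposed by (C4). We impose (C2) on the last range $0\,A\,B^{m-2}D$, which gives $D=A-B$.

- **Complement.** Follow $\Omega$ by a state $A\,C^{m-1}A$. Use (C1) to tie its first entry to the preceding $A$, and its last $C$ to $D$. The relation is $(A,B)\mapsto(A,A-B)$.
- **Fold.** Proceed as for Complement, but replace the tie between $C$ and $D$ by (C3) for the last entry of the range $B^{m-2}D\,A\,C$. This relates $(A,B)$ to every $(A,C)$ with $0\le C\le\min\{B,A-B\}$.
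- **Promote.** Follow $\Omega$ by $D^{m-2}B$, and make the last range $B\,D^{m-1}B$ a state. The relation is $(A,B)\mapsto(B,A-B)$, defined when $2B\ge A$.

In every gadget other than Fold, all entries are linear functions of the first state, and also of the last.

**Proposition 6.** *Let $\beta=\xi/2^L$, where $L\ge1$ and $\xi$ are integers with $|\xi|<2^L$. There is a gadget of length $O(rL)$ whose relation is the translation $(A,B)\mapsto(A,B+\beta A)$, defined exactly when $0\le B+\beta A\le A$. All its entries are linear functions of $(A,B)$.*

*Proof.* By reversal, we may assume $\xi\ge0$. When $2B\le A$, the composition Complement, Stretch, Complement *doubles*: $(A,B)\mapsto(A,2B)$. Under the same assumption, the composition Complement, Promote *subtracts*: $(A,B)\mapsto(A-B,B)$. The inverses *halve*, $(A,B)\mapsto(A,B/2)$, and *add*, $(A,B)\mapsto(A+B,B)$. These inverses are defined on all states.

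Starting from $(A,B)$, apply the inverse of Promote to obtain $(A+B,A)$. Halve $L$ times to obtain $(A+B,A/2^L)$. Then, for $k=0,\dots,L-1$, add if bit $k$ of $\xi$ equals one, and double in either case. Every doubling is defined, because its result has second component at most $A$ and first component at least $A$.

We arrive at $(A+B+\beta A,\,A)$. A final Promote gives $(A,B+\beta A)$, and it is defined exactly when $B+\beta A\le A$. □

### 4.3 Universality of the Facets

**Theorem 3.** *For all $r\ge5$ and $h,L\ge1$, there is a tree $T$ with maximum degree five and $O(r^2hL)$ vertices that has the following property. For all positive integers $\alpha_1,\dots,\alpha_h<2^L$, some facet of $\mathscr P(T,r)$ has coefficients proportional to $\alpha_1,\dots,\alpha_h$ on some $h$ edges.*

*Proof.* Let $\alpha_0=0$. Begin with a state and use (C4) to make it $(A,0)$. For $k=1,\dots,h$, append the translation by $(\alpha_k-\alpha_{k-1})/2^L$. Pad the word with entries forced to zero, up to a length $J=O(rhL)$ that depends only on $r$, $h$, and $L$.

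The resulting conditions have exactly one solution for each $A\ge0$, and this solution is linear in $A$. By Proposition 5, the solution $\mathbf z^*$ with $A=2^L$ defines a facet of $F$.

After the $k$-th translation the state is $(2^L,\alpha_k)$. If $R_i$ is its range, then $c_{i1}(\mathbf z^*)=\alpha_k$, and this is the coefficient of the joint of leg $(i,1)$ in (4). Lifting to $\mathscr P(T_J,r)$ preserves these coefficients. □

The same coefficients occur for every unit-weight graph $G$ that contains $T_J$ as a subgraph. Indeed, $\mathscr P(T_J,r)$ is the face of the polytope $\mathscr P(\uparrow\!\Delta(r))$ of [14] on which all other edges of $G$ are cut.

Large coefficients also bound the Chvátal rank from below, by a standard argument (see [5]).

**Corollary 1.** *For every fixed $r\ge4$, there are trees with arbitrarily many vertices $n$ for which the following holds. Every relaxation of $\mathscr P(T,r)$ given by an integer system whose left-hand side coefficients are at most $n$ in absolute value has Chvátal rank $\Omega(n/\log n)$.*

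*Proof.* The Chvátal closure of an integer system in fewer than $n$ variables is described by the system itself and by cuts that combine fewer than $n$ rows with multipliers in $[0,1)$. Each round therefore multiplies the largest coefficient by at most $n$. Proposition 3 for $r=4$, and Theorem 3 with $\boldsymbol\alpha=(1,2^L-1)$ for $r\ge5$, give a facet that needs a coefficient of size $2^{\Omega(n)}$. □

The corollary applies, for example, to the system of all tree cover inequalities, all knapsack tree inequalities, and the projection of the flow formulation of [14].

## 5 The Complexity of Separation

### 5.1 From Conditions to Points

We first show that, near the points $\pi_\rho$, the window inequalities describe $F$ exactly.

**Proposition 7.** *Let $\mathbf y$ lie in the affine hull of $F$, with $x_{i\ell}\ge0$ for all legs, $y_{e_1}=\dots=y_{e_{r-1}}=1/r$, and $\sum_j|\sigma_j|\le1/r$. Then $\mathbf y\in F$ if and only if $\mathbf y$ satisfies (4) for all $\mathbf z\ge\mathbf 0$.*

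*Proof.* Necessity is Proposition 4. For sufficiency, consider the polyhedron
$$\sum_{i,\ell}x_{i\ell}\operatorname{conv}\{\mathbf 1_I\mid I\subseteq R_i\text{ is a block of length }\ell\}+\mathbb R^J_+ .$$
The minimum of a linear function $\mathbf z\ge\mathbf 0$ over it is the right-hand side of (4). So if all window inequalities hold, then $\boldsymbol\sigma$ belongs to this polyhedron, and
$$\boldsymbol\sigma=\sum_{i,I}\mu_{iI}\mathbf 1_I+\sum_j\nu_j\mathbf 1_{\{j\}},\qquad \sum_{I:\,|I|=\ell}\mu_{iI}=x_{i\ell},$$
for some $\boldsymbol\mu,\boldsymbol\nu\ge\mathbf 0$.

Give the point $\pi(I,i)$ weight $\mu_{iI}$ and the point $\pi(\{j\})$ weight $\nu_j$. The total weight $\Lambda$ is at most $\sum_j\sigma_j\le1/r$. For $\rho<r$, let $\Lambda_\rho\le\Lambda$ be the weight of those points that cut $e_\rho$, and give $\pi_\rho$ weight $1/r-\Lambda_\rho\ge0$. The weight left over for $\pi_r$ is at least $1/r-\Lambda\ge0$. The resulting convex combination has the same coordinates (3) as $\mathbf y$. □

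**Proposition 8.** *Fix $r\ge5$. Given a set $\Gamma$ of conditions and a vector $\boldsymbol\theta\in\mathbb Z^J$, one can compute in logarithmic space a rational point $\mathbf y$ such that $\mathbf y\in\mathscr P(T_J,r)$ if and only if $\boldsymbol\theta\cdot\mathbf z\le0$ for all $\mathbf z\in Z(\Gamma)$.*

*Proof.* Define a penalty $\Psi(\mathbf z)$ by summing $z_j$ over the conditions "$z_j=0$" in $\Gamma$, and $z(I)-c_{i,|I|}(\mathbf z)$ over the conditions "$I$ is minimal in $R_i$". On $\mathbb R_+^J$, the penalty is nonnegative and vanishes exactly on $Z(\Gamma)$.

We can write $Z(\Gamma)=\{\mathbf z\ge\mathbf 0\mid M\mathbf z\le\mathbf 0\}$, where each row of $M\mathbf z$ has the form $z_j$ or $z(I)-z(I')$. The entries of $M$ lie in $\{0,\pm1\}$, and each row of $M\mathbf z$ is at most $\Psi(\mathbf z)$ when $\mathbf z\ge\mathbf 0$.

Suppose that $\boldsymbol\theta\cdot\mathbf z\le0$ on $Z(\Gamma)$. By Farkas' lemma, $\boldsymbol\theta\le M^{\top}\boldsymbol\mu$ for some $\boldsymbol\mu\ge\mathbf 0$. A basic solution $\boldsymbol\mu$ has at most $J$ nonzero entries, each at most $J!\,\|\boldsymbol\theta\|_\infty$ by Cramer's rule. With $K=2^{J^2}\|\boldsymbol\theta\|_\infty$, we obtain
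$$K\Psi(\mathbf z)-\boldsymbol\theta\cdot\mathbf z\ge0\qquad\text{for all }\mathbf z\ge\mathbf 0.\tag{5}$$
Conversely, (5) implies that $\boldsymbol\theta\cdot\mathbf z\le0$ on $Z(\Gamma)$.

Collecting terms, the left-hand side of (5) equals $\sum_j\sigma'_jz_j-\sum_{i,\ell}x'_{i\ell}c_{i\ell}(\mathbf z)$, with integers $\sigma'_j$ and $x'_{i\ell}\ge0$. Divide these integers by $r(1+\|\boldsymbol\sigma'\|_1+\|\mathbf x'\|_1)$. Let $\mathbf y$ be the point of the affine hull of $F$ that has the results as its coordinates $\sigma_j$ and $x_{i\ell}$, and $y_{e_1}=\dots=y_{e_{r-1}}=1/r$.

By Proposition 7, $\mathbf y\in F$ if and only if (5) holds. Also, $\mathbf y\in F$ if and only if $\mathbf y\in\mathscr P(T_J,r)$. The construction uses only iterated sums and pairwise products of integers, which are computable in logarithmic space. □

### 5.2 P-Completeness

Given nonnegative integers $\xi_1,\dots,\xi_\tau$, set $\hat w_0=0$ and $\hat w_t=|\hat w_{t-1}-\xi_t|$. We call $\hat w_\tau$ the *offset*. It is the final difference in load when jobs of these lengths are assigned in order to the less loaded of two processors. The next result is due to Helmbold and Mayr [9]; we include a short proof.

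**Proposition 9.** *Deciding whether the offset is nonzero is P-hard.*

*Proof.* We reduce from the P-complete problem of evaluating a circuit of NOR gates [8]. Let the gates be $1,\dots,G$ in topological order, each with at most two inputs. A gate is true if none of its inputs is true. Add a gate $G+1$ whose only input is the output gate $G$.

Let $q_j=10\cdot128^{G+1-j}$. Let $U_i$ be the sum of $q_j$ over all wires that lead from a true gate numbered below $i$ to a gate $j\ge i$. Then $U_1=0$, and $U_{G+1}\ne0$ exactly when the circuit outputs true.

Fix $i\le G$ and write $q=q_i$. Let $o$ be the sum of $q_j$ over all wires from $i$ to a gate $j$. We have $U_i=kq+\rho$, where $k\in\{0,1,2\}$ counts the true inputs of gate $i$, and $0\le\rho,o<q/10$. Moreover, $U_{i+1}=\rho+o$ if $k=0$, and $U_{i+1}=\rho$ otherwise. The following four integers $\xi$ take $U_i$ to $U_{i+1}$.

| $\xi$ | $k=0$ | $k=1$ | $k=2$ |
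|---|---|---|---|
| (start) | $\rho$ | $q+\rho$ | $2q+\rho$ |
| $1.4q$ | $1.4q-\rho$ | $0.4q-\rho$ | $0.6q+\rho$ |
| $0.5q$ | $0.9q-\rho$ | $0.1q+\rho$ | $0.1q+\rho$ |
| $0.5q+o/2$ | $0.4q-o/2-\rho$ | $0.4q+o/2-\rho$ | $0.4q+o/2-\rho$ |
| $0.4q+o/2$ | $\rho+o$ | $\rho$ | $\rho$ |

These integers depend only on the wiring. Listing them for $i=1,\dots,G$ completes the reduction. □

**Theorem 4.** *For every fixed $r\ge5$, deciding whether a rational point belongs to $\mathscr P(T,r)$ is P-complete, even for the trees $T_J$, which have maximum degree five.*

*Proof.* The problem is in P because $\mathscr P(T,r)$ has an extended formulation of polynomial size [2, 14].

For hardness, take integers $\xi_1,\dots,\xi_\tau\ge0$, choose $L\ge1$ with $\max_t\xi_t\le2^{L-1}$, and let $\beta_t=\xi_t/2^L$. Build a set $\Gamma$ of conditions as follows.

1. Start with the state $(A,0)$ and translate by $1/2$.
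2. For $t=1,\dots,\tau$, translate by $\beta_t$ and then apply Fold.
3. Translate by $-1/2$ and use (C4) to require the state $(A,0)$.

Let $(A,B_0)$ be the state after step 1, and $(A,B_t)$ the state after the $t$-th Fold. If $A=0$, then the whole word is zero. If $A=1$, put $w_t=1/2-B_t$. The solutions with $A=1$ then correspond exactly to the sequences that satisfy
$$w_0=w_\tau=0,\qquad |w_{t-1}-\beta_t|\le w_t\le1/2\quad(1\le t\le\tau).\tag{6}$$

For such a sequence, let $\varepsilon_t=w_t-|w_{t-1}-\beta_t|\ge0$. Since $w_0=w_\tau=0$, the squares $w_t^2$ telescope, and
$$\Delta:=\sum_{t=1}^\tau\left(2\beta_tw_{t-1}-\beta_t^2\right)=\sum_{t=1}^\tau\left(w_t^2-(w_{t-1}-\beta_t)^2\right)\ \ge\ \sum_{t=1}^\tau\varepsilon_t^2 .$$
Thus an affine function of $\mathbf w$ detects whether the folds are exact.

If the offset is zero, then $w_t=\hat w_t/2^L$ satisfies (6) and has $\Delta=0$.

Suppose instead that the offset is nonzero. By induction, every solution of (6) satisfies $|w_t-\hat w_t/2^L|\le\varepsilon_1+\dots+\varepsilon_t$. Taking $t=\tau$ gives $\sum_t\varepsilon_t\ge2^{-L}$, so $\Delta\ge4^{-L}/\tau$ by the Cauchy–Schwarz inequality.

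Now define the integer linear form
$$\boldsymbol\theta\cdot\mathbf z=A-\tau\sum_{t=1}^\tau\left(2^L\xi_t(A-2B_{t-1})-\xi_t^2A\right).$$
It equals $1-\tau4^L\Delta$ when $A=1$. Hence $\boldsymbol\theta\cdot\mathbf z\le0$ on $Z(\Gamma)$ if and only if the offset is nonzero. The set $\Gamma$ and the vector $\boldsymbol\theta$ are computable in logarithmic space, so Propositions 8 and 9 complete the proof. □

## 6 Conclusions

We studied the edge-space polytope of graph partitioning on trees with unit weights and a constant cluster size. For $r\le4$, it is described by gluing a few local patterns at dyadic scales, and it can be separated in one pass over the tree. For each $r\ge5$, its facets carry arbitrary coefficient vectors and its membership problem is P-complete. The difficulty of projecting TDP is therefore present even without vertex weights, and it begins at $r=5$.

Two questions remain. The description in Theorem 1 is complete but contains redundant inequalities, and we have not characterized which dyadic patterns define facets. We have also not tested whether the separation routine of Theorem 2, or the window inequalities after lifting, speed up branch-and-cut on general graphs.
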